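# Relative Trajectory Balance and Trust-PCL share a single residual

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relative Trajectory Balance (RTB) and Trust-PCL are two off-policy objectives that can be used to fine-tune a sequential generative model. Deleu et al. (2025) showed that they agree up to the square of the temperature. We prove this result at full strength in one line, directly from the definitions. That line is the substitution those authors leave to the reader, so it matches the simplest known proof and does not improve on it. We then prove a converse in discrete spaces: equality of the losses forces that line, and none of its three hypotheses can be dropped. Finally, we identify the common optimum of the two objectives by a classical change of measure, without the soft Bellman optimality theorem assumed in the original paper.

## 1 Introduction

Fine-tuning a generative model often means moving its samples towards low energy while staying near a pretrained model. Reinforcement Learning (RL) does this with a KL penalty (Korbak et al., 2022), and Trust-PCL (Nachum et al., 2018) is an off-policy method for the penalized problem. Generative Flow Networks (GFlowNets; Bengio et al., 2023) lead instead to the Relative Trajectory Balance loss (RTB; Venkatraman et al., 2024). After several connections had been found between the two fields (Tiapkin et al., 2024; Deleu et al., 2024), Deleu et al. (2025, Proposition 1) showed that these two losses are proportional.

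Our aim was a strictly simpler proof of that proposition, and **we fall short of this aim**. The known proof is a direct substitution, and we found no step in it that could be removed. We write it out in full (Proposition 1) and show that each hypothesis it uses is necessary (Proposition 2). The only simplification we obtain concerns a supporting result, the description of the optimal policy, which we prove with fewer prerequisites using known ideas (Proposition 3). No result of Deleu et al. (2025) is assumed.

## 2 Background

An object is generated along a trajectory $\tau=(s_0,s_1,\dots,s_T,\bot)$. The initial state $s_0$ is fixed, $T$ is bounded, and $s_{T+1}=\bot$ marks termination. A policy is a Markov transition density $\pi(s'\mid s)$ with respect to a fixed reference measure, so states may be discrete or continuous. All functions are measurable. We write

$$\pi(\tau)=\prod_{t=0}^{T}\pi(s_{t+1}\mid s_t),$$

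and denote by $\pi^\top$ the distribution of $s_T$. Given a pretrained policy $\pi_{\rm prior}$, a real-valued energy $\mathcal E$ and a temperature $\alpha>0$, the goal is to sample from the *tilted distribution*

$$\pi^\top(s_T)\propto\pi_{\rm prior}^\top(s_T)\,e^{-\mathcal E(s_T)/\alpha}. \tag{1}$$

### 2.1 KL-regularized Reinforcement Learning

Each transition carries a real reward $r(s,s')$. The *reward condition* requires that, on every trajectory,

$$\sum_{t=0}^{T}r(s_t,s_{t+1})=-\mathcal E(s_T). \tag{2}$$

KL-regularized RL maximizes

$$J(\pi)=\mathbb E_{\tau\sim\pi}\sum_{t=0}^{T}\Big[r(s_t,s_{t+1})-\alpha\,\mathrm{KL}\big(\pi(\cdot\mid s_t)\,\|\,\pi_{\rm prior}(\cdot\mid s_t)\big)\Big]. \tag{3}$$

Trust-PCL fits a policy $\pi_\phi$ and a value function $V^\psi_{\rm soft}$ on trajectories drawn from any distribution $\pi_b$. Its loss is $\mathcal L_{\text{T-PCL}}=\frac12\mathbb E_{\pi_b}[\Delta_{\text{T-PCL}}^2]$, where

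$$\Delta_{\text{T-PCL}}(\tau)=-V^\psi_{\rm soft}(s_0)+\sum_{t=0}^{T}r(s_t,s_{t+1})+\alpha\sum_{t=0}^{T}\log\frac{\pi_{\rm prior}(s_{t+1}\mid s_t)}{\pi_\phi(s_{t+1}\mid s_t)}. \tag{4}$$

This is the version studied by Deleu et al. (2025). It is the consistency error of Nachum et al. (2018, Eq. 22) on a complete trajectory, with no discounting, no additional entropy bonus, a fixed prior and $V^\psi_{\rm soft}(\bot)=0$.

### 2.2 Relative trajectory balance

RTB fits a policy $P_\phi$ and a scalar $Z_\psi>0$. Its loss is $\mathcal L_{\rm RTB}=\frac12\mathbb E_{\pi_b}[\Delta_{\rm RTB}^2]$, where

$$\Delta_{\rm RTB}(\tau)=\log\frac{\pi_{\rm prior}(\tau)}{Z_\psi P_\phi(\tau)}-\frac{\mathcal E(s_T)}{\alpha}. \tag{5}$$

Residuals and losses may be infinite. Each residual is undefined exactly when the prior and the learned policy both give $\tau$ density zero. For the losses to make sense, $\pi_b$ must give such trajectories no mass.

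## 3 Equivalence of the two residuals

**Proposition 1** (Equivalence of the losses; Deleu et al., 2025). *Assume the reward condition (2) and the correspondence*

$$V^\psi_{\rm soft}(s_0)=\alpha\log Z_\psi,\qquad \pi_\phi(s'\mid s)=P_\phi(s'\mid s). \tag{6}$$

*Then $\mathcal L_{\text{T-PCL}}(\phi,\psi)=\alpha^2\mathcal L_{\rm RTB}(\phi,\psi)$ for all $\phi$, $\psi$ and $\pi_b$.*

*Proof.* Expand the logarithm in (5), then substitute (2) and (6):

$$\alpha\Delta_{\rm RTB}(\tau)=-\alpha\log Z_\psi-\mathcal E(s_T)+\alpha\sum_{t=0}^{T}\log\frac{\pi_{\rm prior}(s_{t+1}\mid s_t)}{P_\phi(s_{t+1}\mid s_t)}=\Delta_{\text{T-PCL}}(\tau). \tag{7}$$

Square both sides and apply $\frac12\mathbb E_{\pi_b}$. ∎

Deleu et al. (2025) call this computation immediate and omit it. The torchgfn documentation sketches it, and Deleu et al. (2024, Section 3.2) use the same correspondence to relate Subtrajectory Balance to Path Consistency Learning.

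### 3.1 Necessity of the hypotheses

Squaring discards signs, so proportionality of the losses could in principle be weaker than (7), and hold under fewer hypotheses. This is not the case, even in discrete spaces.

**Proposition 2** (Converse). *Let the state space be countable, with every state reachable from $s_0$. Let $\pi_{\rm prior}$, $\pi_\phi$ and $P_\phi$ be positive on all allowed transitions. Assume neither (2) nor (6), and consider the property*

$$\mathcal L_{\text{T-PCL}}=\alpha^2\mathcal L_{\rm RTB}\quad\text{for every }\pi_b. \tag{8}$$

*(a) Fix the policies and the reward. Suppose (8) holds for two distinct values of $Z_\psi$, each paired with $V^\psi_{\rm soft}(s_0)=\alpha\log Z_\psi$. Then $\Delta_{\text{T-PCL}}=\alpha\Delta_{\rm RTB}$ on every trajectory. Moreover, (2) holds if and only if $\pi_\phi=P_\phi$.*

*(b) Suppose (2) and (8) hold, $\pi_\phi=P_\phi$, and $\Delta_{\rm RTB}$ is not constant in $\tau$. Then $V^\psi_{\rm soft}(s_0)=\alpha\log Z_\psi$.*

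The proof is in Appendix A. In this sense, each of the three substitutions in (7) is forced once the other two are made. This explains why the argument leaves so little to remove, although it is not a formal lower bound on the length of a proof.

### 3.2 The common optimum

To conclude that both losses solve the fine-tuning problem, one also needs to know their minimizers. Deleu et al. (2025, Appendix A) take as given that the maximizer of (3) is described by optimal soft value functions satisfying the soft Bellman equations, and deduce (1) from this. That optimality theorem can be avoided by working with the tilted distribution over trajectories,

$$q(\tau)=\frac{\pi_{\rm prior}(\tau)\,e^{-\mathcal E(s_T)/\alpha}}{Z^\star},\qquad Z^\star=\mathbb E_{\pi_{\rm prior}}\big[e^{-\mathcal E(s_T)/\alpha}\big]. \tag{9}$$

**Proposition 3** (Common optimum). *Assume (2) and $Z^\star<\infty$.*

*(a) Some Markov policy has trajectory distribution $q$, and its marginal is (1).*

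*(b) Suppose $\mathbb E_q|\mathcal E(s_T)|<\infty$. Among policies under which $\mathcal E(s_T)$ is integrable, the maximum of $J$ is $\alpha\log Z^\star$. It is attained exactly by those with trajectory distribution $q$.*

*(c) Assume (6). As distributions over trajectories, let $\pi_b$ have the same null sets as $\pi_{\rm prior}$, and let $P_\phi$ be absolutely continuous with respect to $\pi_{\rm prior}$. Then either loss vanishes if and only if $Z_\psi=Z^\star$ and $P_\phi$ has trajectory distribution $q$.*

If $\mathcal E$ is bounded below, then $Z^\star$ and $\mathbb E_q|\mathcal E(s_T)|$ are finite, and the policies excluded in (b) have $J=-\infty$.

The proof is in Appendix B, and its ingredients are known. Part (a) is the $h$-transform of Doob (1957), familiar from KL control (Todorov, 2006; Kappen et al., 2012). Part (b) is the Gibbs variational principle, which Korbak et al. (2022) apply to language models. Part (c) is the normalization argument of Venkatraman et al. (2024, Proposition 1) and Richemond et al. (2024, Theorem 1).

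## 4 Conclusion

The equivalence of RTB and Trust-PCL comes down to the single identity (7). We did not find a proof simpler than this known substitution. We showed that, in discrete spaces, the identity can be recovered from the equivalence and that each of its hypotheses is needed. We also derived the common optimum from the Markov property and two basic facts about the KL divergence.

## References

Y. Bengio, S. Lahlou, T. Deleu, E. J. Hu, M. Tiwari, and E. Bengio. GFlowNet Foundations. *JMLR*, 2023.

T. Deleu, P. Nouri, N. Malkin, D. Precup, and Y. Bengio. Discrete Probabilistic Inference as Control in Multi-path Environments. *UAI*, 2024. arXiv:2402.10309.

T. Deleu, P. Nouri, Y. Bengio, and D. Precup. Relative Trajectory Balance is equivalent to Trust-PCL. arXiv:2509.01632, 2025.

J. L. Doob. Conditional Brownian motion and the boundary limits of harmonic functions. *Bulletin de la Société Mathématique de France*, 1957.

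P. Dupuis and R. S. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

H. J. Kappen, V. Gómez, and M. Opper. Optimal control as a graphical model inference problem. *Machine Learning*, 2012.

T. Korbak, E. Perez, and C. L. Buckley. RL with KL penalties is better viewed as Bayesian inference. *Findings of EMNLP*, 2022. arXiv:2205.11275.

O. Nachum, M. Norouzi, K. Xu, and D. Schuurmans. Trust-PCL: An Off-Policy Trust Region Method for Continuous Control. *ICLR*, 2018. arXiv:1707.01891.

P. H. Richemond et al. Offline Regularised Reinforcement Learning for Large Language Models Alignment. arXiv:2405.19107, 2024.

D. Tiapkin, N. Morozov, A. Naumov, and D. Vetrov. Generative Flow Networks as Entropy-Regularized RL. *AISTATS*, 2024.

E. Todorov. Linearly-solvable Markov decision problems. *NeurIPS*, 2006.

torchgfn documentation. Module `gfn.utils.trust_pcl`. torchgfn.readthedocs.io.

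S. Venkatraman et al. Amortizing intractable inference in diffusion models for vision, language, and control. *NeurIPS*, 2024. arXiv:2405.20971.

# Appendix

## A Recovering the correspondence from the losses

We prove Proposition 2. All residuals are finite, by positivity of the policies. Let $D=\Delta_{\text{T-PCL}}-\alpha\Delta_{\rm RTB}$. By (4) and (5),

$$D(\tau)=\Big[\alpha\log Z_\psi-V^\psi_{\rm soft}(s_0)\Big]+\Big[\mathcal E(s_T)+\sum_{t=0}^{T}r(s_t,s_{t+1})\Big]+\alpha\log\frac{P_\phi(\tau)}{\pi_\phi(\tau)}. \tag{10}$$

Taking $\pi_b$ in (8) to be the point mass at $\tau$ gives

$$D(\tau)\,\big(D(\tau)+2\alpha\Delta_{\rm RTB}(\tau)\big)=0. \tag{11}$$

**(a)** Fix $\tau$. The first bracket of (10) vanishes, so $D(\tau)$ is the same for both values of $Z_\psi$, whereas $\Delta_{\rm RTB}(\tau)$ differs between them. The second factor of (11) is therefore nonzero for at least one value, and so $D(\tau)=0$.

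By (10), condition (2) now holds if and only if $\pi_\phi(\tau)=P_\phi(\tau)$ for all $\tau$. This is equivalent to equality of the transition probabilities. Indeed, every state $s$ ends some prefix of positive probability, and the policy at $s$ is the conditional distribution of the next state given that prefix.

**(b)** The last two terms of (10) vanish, so $D$ is the constant $\alpha\log Z_\psi-V^\psi_{\rm soft}(s_0)$. Since $\Delta_{\rm RTB}$ takes at least two values, the second factor of (11) is nonzero for some $\tau$. Hence $D=0$. ∎

## B Optimal policy by a change of measure

We prove Proposition 3 using two standard facts (Dupuis and Ellis, 1997), stated for probability measures on standard Borel spaces.

- *Gibbs' inequality:* $\mathrm{KL}(\mu\|\nu)\ge0$, with equality if and only if $\mu=\nu$.
- *Chain rule:* $\mathrm{KL}(\mu_{XY}\|\nu_{XY})=\mathrm{KL}(\mu_X\|\nu_X)+\mathbb E_{\mu_X}\mathrm{KL}(\mu_{Y|X}\|\nu_{Y|X})$, as an identity in $[0,\infty]$.

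**(a)** Let $h(s)\in(0,\infty]$ be the expectation of $e^{G/\alpha}$, where $G$ is the total reward collected by $\pi_{\rm prior}$ when started at $s$. Set $h(\bot)=1$. Then $h(s_0)=Z^\star$ by (2), and conditioning on the first transition gives

$$h(s)=\mathbb E_{s'\sim\pi_{\rm prior}(\cdot\mid s)}\big[e^{r(s,s')/\alpha}h(s')\big].$$

If $h(s)<\infty$, it follows that $h(s')<\infty$ for $\pi_{\rm prior}(\cdot\mid s)$-almost every $s'$, and that

$$\pi^\star(s'\mid s)=\pi_{\rm prior}(s'\mid s)\,e^{r(s,s')/\alpha}\,\frac{h(s')}{h(s)} \tag{12}$$

is a probability density, taken to be zero where $h(s')=\infty$. At states with $h(s)=\infty$, let $\pi^\star$ equal the prior.

Since $h(s_0)<\infty$, the function $h$ stays finite along almost every trajectory of either policy. The product of (12) along such a trajectory telescopes:

$$\pi^\star(\tau)=\pi_{\rm prior}(\tau)\,e^{-\mathcal E(s_T)/\alpha}\,\frac{h(\bot)}{h(s_0)}=q(\tau).$$

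The factor $e^{-\mathcal E(s_T)/\alpha}/Z^\star$ depends only on $s_T$, so integrating out the rest of the trajectory gives (1).

**(b)** Pad trajectories with $\bot$ to a common length. By repeated use of the chain rule, the expected sum of the KL terms in (3) is the divergence $\mathrm{KL}(\pi\|\pi_{\rm prior})$ between trajectory distributions. Using (2) and then (9),

$$J(\pi)=-\mathbb E_\pi[\mathcal E(s_T)]-\alpha\,\mathrm{KL}(\pi\|\pi_{\rm prior})=\alpha\log Z^\star-\alpha\,\mathrm{KL}(\pi\|q).$$

This remains valid when the divergences are infinite, because $\mathcal E(s_T)$ is integrable under $\pi$ and $q$ has the same null sets as the prior. By Gibbs' inequality, $J(\pi)\le\alpha\log Z^\star$, with equality exactly when $\pi$ has trajectory distribution $q$. The policy from (a) belongs to the class considered and attains this bound.

**(c)** By Proposition 1, it suffices to treat RTB. Equations (5) and (9) give

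$$\Delta_{\rm RTB}(\tau)=\log\frac{Z^\star q(\tau)}{Z_\psi P_\phi(\tau)}.$$

The loss therefore vanishes if and only if $Z_\psi P_\phi(\tau)=Z^\star q(\tau)$ for $\pi_{\rm prior}$-almost every $\tau$. Both $P_\phi$ and $q$ are probability distributions that are absolutely continuous with respect to the prior. Integrating this equality thus gives $Z_\psi=Z^\star$, and then $P_\phi=q$. Conversely, these two equalities make the residual vanish $\pi_b$-almost surely. ∎
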